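\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,array,mdframed}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newmdtheoremenv{procedure}{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\cov}{\mathrm{cov}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of Calibration for Multi-Level Quantile Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The multi-level quantile tracker (MultiQT) of Ding, Gibbs, and Tibshirani adjusts
quantile forecasts online so that they never cross and attain nominal long-run
coverage at every level, on any data sequence with bounded forecast errors. We
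give a short, elementary proof of their calibration theorem, with a smaller
constant. It uses one property of isotonic regression: the rank of the outcome
among the forecasts maximizes a sequence of tail sums. Calibration follows
because a maximum is at least an average. The proof needs no loss function,
duality, or regret bound, and it extends to delayed feedback by a substitution.
Comparing the same maximum with its two neighbors gives calibration at the rate
$1/T$ for arbitrary base forecasts, which answers a question left open in the
original paper.
\end{abstract}

\section{Introduction}

A quantile forecaster describes its uncertainty about an outcome $y_t$ by
announcing a vector $q_t = (q_t^1,\dots,q_t^m)$, with one entry for each level in
a set $\cA = \{\alpha_1,\dots,\alpha_m\}$, where
$0 < \alpha_1 < \dots < \alpha_m < 1$. Anyone who acts on these forecasts will
want two things from them.

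\begin{enumerate}
\item \emph{Calibration.} Each forecast should cover the outcome as often as its
  level promises. Writing $\cov_t^i = \one\{y_t \le q_t^i\}$, this means
  \[
  \frac1T \sum_{t=1}^T \cov_t^i \to \alpha_i
  \quad \text{as $T \to \infty$, for $i = 1,\dots,m$.}
  \]
\item \emph{Distributional consistency.} The forecasts should never cross:
  $q_t^1 \le \dots \le q_t^m$ at every time $t$.
\end{enumerate}

\citet{ding2025} obtain both with the \emph{multi-level quantile tracker}
(MultiQT). It adds learned offsets to a base forecast and orders the result by
isotonic regression, so the second property holds by construction. Their main
theorem establishes the first. Its proof views MultiQT as lazy gradient descent
on the quantile loss, develops a theory of constrained gradient equilibrium, and
checks two conditions required by that theory, called restorativity and inward
flow.

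We give a direct proof. The update in MultiQT depends on the forecasts only
through one integer, the number of them that fall below the outcome. We call it
the \emph{rank} of the outcome. The rank maximizes a sequence of tail sums formed
from the input to the isotonic regression (Lemma~\ref{lem:rank}). Once this is
known, the projection and the forecasts themselves play no further part in the
analysis.

\subsection{A peek at results: one maximum, two comparisons}

Suppose the base forecasts are within $R$ of the outcomes, the learning rate is
$\eta$, and the offsets start at zero. Comparing the largest tail sum with a
weighted \emph{average} of the tail sums bounds the $\ell_2$ calibration error
after $T$ steps by
\[
\sqrt{\frac mT + \frac{2Rm}{\eta T}}.
\]
This is the main theorem of \citet{ding2025}, with the second term divided by
$m/d_{\cA}$, where $d_{\cA} = \min\{\alpha_1, 1-\alpha_m\}$. The entire argument,
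for any initialization, consists of the proofs of Lemma~\ref{lem:rank} and
Theorem~\ref{thm:main}.

Comparing the largest tail sum with its two \emph{neighbors} bounds the error at
each level by $m(2R+\eta)/(\eta T)$. To our knowledge, a $1/T$ rate for MultiQT
was previously available only when all levels share one base forecast. This
second result is not needed for the first, and we take it up in
Section~\ref{sec:discussion}.

\subsection{Related work}

Online calibration at a single level goes back to \citet{gibbs2021}, and MultiQT
extends the quantile tracker of \citet{angelopoulos2023}. These works control
coverage by showing that an iterate cannot grow quickly, a principle that
\citet{angelopoulos2025} develop into the theory of gradient equilibrium.
\citet{lee2026} and \citet{zhang2026} relate that theory and its constrained
versions to Blackwell approachability. Our proof ends as the proofs of
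\citet{angelopoulos2025} and \citet{ding2025} do, by expanding a squared norm and
summing over time. That step is at least as old as \citet{blackwell1956}.

The closest later work is that of \citet{liu2026}, who show that any online
learner with a linearized regret bound achieves multi-level coverage when wrapped
in an isotonic projection. They keep the inward flow and gradient alignment
lemmas of \citet{ding2025}, and replace restorativity by nonnegativity of the
loss and Fenchel duality. Their results are stated for a point forecast common to
all levels. In that setting their Corollary~3.6, with $p=2$, already removes the
factor $m/d_{\cA}$, so we do not claim this improvement as our idea.
Table~\ref{tab:proofs} compares the three arguments. Both earlier frameworks
apply to problems or algorithms beyond MultiQT, which we do not consider.

\begin{table}[t]
\centering\small
\caption{Ingredients in three proofs of calibration for MultiQT.}
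\label{tab:proofs}
\smallskip
\begin{tabular}{L{2.3cm}L{4.1cm}L{4.1cm}L{3.6cm}}
\toprule
& \citet{ding2025} & \citet{liu2026} & This paper \\
\midrule
Ordering step & Inward flow, then gradient alignment via tangent and normal cones
& The same two lemmas, then preservation of regret
& The rank is a maximizer, and a maximum is at least an average \\
\addlinespace
Bounded errors & Restorativity, then cases on the norm of the played offset
& Convexity and nonnegativity of the quantile loss
& $|\cov_t^i - \alpha_i| \le 1$ \\
\addlinespace
Conclusion & Expanding a square & A regret bound and its Fenchel conjugate
& Expanding a square \\
\bottomrule
\end{tabular}
\end{table}

Lemma~\ref{lem:rank} is a classical fact, though we prove it from scratch. It can
be read off the greatest convex minorant description of isotonic regression
\citep{barlow1972}, and \citet{jordan2019} characterize the superlevel sets of
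isotonic fits much more generally. Our contribution is to apply it to MultiQT.
Doing so exhibits the method as a perturbed form of herding \citep{welling2009},
a greedy scheme known to match moments at the rate $1/T$ \citep{chen2016}.
Comparing a greedy choice with an average is also a familiar way to bound the
$L^2$ discrepancy of greedy sequences \citep{kritzinger2021, bilyk2023}. Finally,
our treatment of delay is in the spirit of perturbed iterate analysis
\citep{mania2017}.

\section{Methods}

This section fixes notation and recalls the algorithm of \citet{ding2025}.

\paragraph{Notation.}

Superscripts index the entries of a vector, and $\mathbf{1}$ is the all-ones
vector. Let $\cK = \{x \in \R^m : x^1 \le \dots \le x^m\}$. The \emph{isotonic
regression} $\Pi_{\cK}(z)$ of $z \in \R^m$ is the point of $\cK$ nearest to $z$
in Euclidean distance. With $\alpha_0 = 0$ and $\alpha_{m+1} = 1$, define
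\[
p_j = \alpha_{j+1} - \alpha_j, \qquad j = 0,\dots,m.
\]
These weights are positive, sum to one, and satisfy $\sum_{j<i} p_j = \alpha_i$.

\paragraph{Base forecasts.}

The base forecasts $b_t \in \R^m$ and outcomes $y_t \in \R$ are arbitrary
sequences, and all of our statements are deterministic. Unlike
\citet{ding2025}, we do not require $b_t \in \cK$. This freedom will be used to
handle delay.

\begin{procedure}[MultiQT]
\label{proc:multiqt}
Fix an initial hidden offset $\ttheta_1 \in \R^m$ and a learning rate $\eta > 0$.
At each time $t \ge 1$:
\begin{enumerate}
\item Announce $q_t = \Pi_{\cK}(b_t + \ttheta_t)$.
\item On seeing $y_t$, form the vector $g_t$ of coverage errors
  $g_t^i = \cov_t^i - \alpha_i$, and set $\ttheta_{t+1} = \ttheta_t - \eta g_t$.
\end{enumerate}
\end{procedure}

The calibration errors that we wish to bound are the entries of
$\frac1T \sum_{t=1}^T g_t$. The \emph{rank} at time $t$ is
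$k_t = \#\{i : q_t^i < y_t\} \in \{0,\dots,m\}$. Because $q_t$ is ordered,
\begin{equation}
\label{eq:g}
g_t^i = \one\{i > k_t\} - \alpha_i
= \one\{i > k_t\} - \sum_{j=0}^m p_j \one\{i > j\}.
\end{equation}

\paragraph{MultiQT with delayed feedback.}

When outcomes arrive $D \ge 0$ steps late, the update becomes
\begin{equation}
\label{eq:delay}
\ttheta_{t+1} = \ttheta_t - \eta g_{t-D},
\quad \text{where $g_s = 0$ for $s \le 0$.}
\end{equation}

\section{Isotonic regression and ranks}

Here is the only fact about isotonic regression that we need.

\begin{lemma}
\label{lem:rank}
Let $z \in \R^m$, $y \in \R$, $q = \Pi_{\cK}(z)$, and $k = \#\{i : q^i < y\}$.
Then the tail sums
\[
S_j = \sum_{i>j} (z^i - y), \qquad j = 0,\dots,m,
\]
attain their maximum at $j = k$.
\end{lemma}

\begin{proof}
Let $j < k$. Adding a small $\varepsilon > 0$ to $q^{j+1},\dots,q^k$ keeps $q$
ordered, since these entries remain below $y$ and all later ones are at least
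$y$. This move cannot bring $q$ closer to $z$, so differentiating the squared
distance at $\varepsilon = 0$ gives $\sum_{j<i\le k} (z^i - q^i) \le 0$. Hence
\[
S_j - S_k = \sum_{j<i\le k} (z^i - y) \le \sum_{j<i\le k} (q^i - y) \le 0.
\]
For $j > k$, subtracting a small $\varepsilon$ from $q^{k+1},\dots,q^j$ keeps $q$
ordered, since all earlier entries are strictly below $y$. In the same way,
$S_k - S_j = \sum_{k<i\le j} (z^i - y) \ge \sum_{k<i\le j} (q^i - y) \ge 0$.
\end{proof}

\section{MultiQT theory}

\subsection{Calibration guarantee}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
If $|y_t - b_t^i| \le R$ for every $i$ and $t$, then Procedure~\ref{proc:multiqt}
satisfies, for every $T \ge 1$,
\[
\sqrt{\sum_{i=1}^m \bigg( \frac1T \sum_{t=1}^T \cov_t^i - \alpha_i \bigg)^2}
\le \frac{2\|\ttheta_1\|_2}{\eta T} + \sqrt{\frac mT + \frac{2Rm}{\eta T}}.
\]
\end{theorem}

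\begin{proof}
Apply Lemma~\ref{lem:rank} with $z = b_t + \ttheta_t$ and $y = y_t$. By
\eqref{eq:g}, and because a maximum is at least an average,
\begin{equation}
\label{eq:key}
\langle g_t,\, b_t + \ttheta_t - y_t \mathbf{1} \rangle
= S_{k_t} - \sum_{j=0}^m p_j S_j \ge 0.
\end{equation}
As $|g_t^i| \le 1$, this gives
$-\langle g_t, \ttheta_t \rangle \le \langle g_t, b_t - y_t \mathbf{1} \rangle
\le Rm$, and so
\[
\|\ttheta_{t+1}\|_2^2
= \|\ttheta_t\|_2^2 - 2\eta \langle g_t, \ttheta_t \rangle + \eta^2 \|g_t\|_2^2
\le \|\ttheta_t\|_2^2 + 2\eta Rm + \eta^2 m.
\]
Summing over $t$ yields
$\|\ttheta_{T+1}\|_2 \le \|\ttheta_1\|_2 + \sqrt{T(\eta^2 m + 2\eta Rm)}$. Since
$\frac1T \sum_{t=1}^T g_t = (\ttheta_1 - \ttheta_{T+1})/(\eta T)$, the triangle
inequality finishes the proof.
\end{proof}

Theorem~1 of \citet{ding2025} is the same inequality with the larger quantity
$2Rm^2/d_{\cA}$ in place of $2Rm$. It therefore follows for every choice of
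levels, learning rate, initialization, and horizon, as does the bound it gives on
the error at each individual level.

\subsection{Calibration guarantee with delay}

A delay of $D$ steps is the same as an extra error of at most $\eta D$ in the
base forecasts, so it needs no separate analysis.

\begin{theorem}
\label{thm:delay}
If $|y_t - b_t^i| \le R$ for every $i$ and $t$, then MultiQT with the delayed
update \eqref{eq:delay} satisfies, for every $T \ge 1$,
\[
\sqrt{\sum_{i=1}^m \bigg( \frac1T \sum_{t=1}^T \cov_t^i - \alpha_i \bigg)^2}
\le \frac{2\|\ttheta_1\|_2}{\eta T}
+ \sqrt{\frac{m(2D+1)}{T} + \frac{2Rm}{\eta T}}.
\]
\end{theorem}

\begin{proof}
Put $\ttheta'_t = \ttheta_{t+D}$ and $b'_t = b_t + \ttheta_t - \ttheta_{t+D}$.
Then
\[
\ttheta'_1 = \ttheta_1, \qquad
q_t = \Pi_{\cK}(b'_t + \ttheta'_t), \qquad
\ttheta'_{t+1} = \ttheta'_t - \eta g_t.
\]
Thus the forecasts $q_t$ are those of Procedure~\ref{proc:multiqt}, without
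delay, on the base forecasts $b'_t$. Each offset moves by at most $\eta$ per
step, so $|y_t - (b'_t)^i| \le R + \eta D$. Apply Theorem~\ref{thm:main} with
$R + \eta D$ in place of $R$.
\end{proof}

This implies Theorem~2 of \citet{ding2025}, which again has $2Rm^2/d_{\cA}$ in
place of $2Rm$.

\section{Discussion}
\label{sec:discussion}

We have derived the calibration of MultiQT from the fact that the rank of the
outcome is a maximizer. We end by comparing this fact with inward flow and
drawing some further consequences from it.

\paragraph{Relation to inward flow.}

The proof of Lemma~\ref{lem:rank} uses the positive gap between the two forecasts
that bracket the outcome, as does the verification of inward flow by
\citet{ding2025}. Inequality \eqref{eq:key} can also be assembled from their
Lemmas~2 and~4, together with the nonnegativity of the quantile loss used by
\citet{liu2026}. That route compares $S_{k_t}$ with one particular average.
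Lemma~\ref{lem:rank} makes no reference to the levels and compares $S_{k_t}$ with
each $S_j$ separately, which is what gives the next result.

\paragraph{Faster rates for calibration error.}

\citet[Corollary~1]{ding2025} prove a $1/T$ rate when $b_t$ is a multiple of
$\mathbf{1}$, and ask whether it holds for general ordered base forecasts. It
does.

\begin{theorem}
\label{thm:fast}
If $|y_t - b_t^i| \le R$ for every $i$ and $t$, then Procedure~\ref{proc:multiqt}
satisfies, for every $T \ge 1$,
\[
\max_{1 \le i \le m} \bigg| \frac1T \sum_{t=1}^T \cov_t^i - \alpha_i \bigg|
\le \frac{2\|\ttheta_1\|_1 + m(2R+\eta)}{\eta T}.
\]
Under the delayed update \eqref{eq:delay}, the same bound holds with
$R + \eta D$ in place of $R$.
\end{theorem}

The proof, in Appendix~\ref{app:fast}, is a counting argument. When
$\ttheta_1 = 0$, it shows that no rank $j$ can occur more than
$p_j T + 1 + 2R/\eta$ times in $T$ steps. For this initialization and $D = 0$,
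the resulting $\ell_2$ bound $m^{3/2}(2R+\eta)/(\eta T)$ is smaller than that of
their Corollary~1, even for point forecasts.

They also ask whether the played offset $q_t - b_t$ stays within a bounded
distance of the hidden offset. Theorem~\ref{thm:fast} shows that
$\ttheta_{T+1} = \ttheta_1 - \eta \sum_{t \le T} g_t$ is bounded uniformly in
$T$. If $b_t \in \cK$, then $q_t$ is at least as close to $b_t + \ttheta_t$ as
$b_t$ is, so $\|\ttheta_t - (q_t - b_t)\|_2 \le \|\ttheta_t\|_2$. The answer is
therefore yes.

\paragraph{Calibration-regret tradeoff.}

Take ordered base forecasts with errors bounded by $R > 0$, and let
$\ttheta_1 = 0$ and $D = 0$. Theorem~3 of \citet{ding2025} states that the
time-averaged quantile loss of MultiQT, summed over levels, exceeds that of the
best fixed offset by at most $R^2 m/(\eta T) + \eta m/2$. For $\eta = R/\sqrt T$
this is $3Rm/(2\sqrt T)$, while Theorem~\ref{thm:fast} bounds the calibration
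error at every level by $2m/\sqrt T + m/T$. For fixed $m$ and $R$, both are thus
$O(T^{-1/2})$. This improves the common rate $O(T^{-1/3})$ that they obtain for
general base forecasts.

\paragraph{Future work.}

Neither of Theorems~\ref{thm:main} and~\ref{thm:fast} implies the other: the
first has the better dependence on $m$, and the second on $T$. We do not know
whether the factor $m$ in Theorem~\ref{thm:fast} can be reduced to one of smaller
order.

\appendix

\section{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}

By the substitution in the proof of Theorem~\ref{thm:delay}, it suffices to treat
$D = 0$. We follow the differences between adjacent hidden offsets.
\citet[Lemma~3]{ding2025} use these differences to bound the projection distance
for point forecasts. Here we use them to count ranks.

Set $\ttheta_t^0 = \ttheta_t^{m+1} = 0$, and let
$\Delta_t^j = \ttheta_t^{j+1} - \ttheta_t^j$ for $j = 0,\dots,m$. The update
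$\ttheta_{t+1}^i = \ttheta_t^i - \eta(\one\{i > k_t\} - \alpha_i)$ also holds for
$i = 0$ and $i = m+1$, so
\begin{equation}
\label{eq:gap}
\Delta_{t+1}^j = \Delta_t^j + \eta \big( p_j - \one\{k_t = j\} \big).
\end{equation}

Fix $t$, write $k = k_t$, and apply Lemma~\ref{lem:rank} with
$z = b_t + \ttheta_t$ and $y = y_t$. If $k \ge 1$, then $S_{k-1} \le S_k$ says
that $b_t^k + \ttheta_t^k \le y_t$, so $\ttheta_t^k \le R$. If $k \le m-1$, then
$S_{k+1} \le S_k$ says that $b_t^{k+1} + \ttheta_t^{k+1} \ge y_t$, so
$\ttheta_t^{k+1} \ge -R$. These two bounds on the offsets hold trivially for
$k = 0$ and $k = m$, respectively. In all cases, $\Delta_t^k \ge -2R$.

By \eqref{eq:gap}, then, $\Delta_t^j$ can decrease only from a value of at least
$-2R$, and it decreases by at most $\eta$. Induction gives
$\Delta_{T+1}^j \ge \min\{\Delta_1^j,\, -2R-\eta\}$. Let
$N_j = \#\{t \le T : k_t = j\}$. Summing \eqref{eq:gap} over $t$, we get
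\begin{equation}
\label{eq:count}
N_j - p_j T = \frac{\Delta_1^j - \Delta_{T+1}^j}{\eta}
\le \frac{|\Delta_1^j| + 2R + \eta}{\eta}.
\end{equation}

Finally, fix $1 \le i \le m$. By \eqref{eq:g} and
$\sum_{j=0}^m (N_j - p_j T) = 0$,
\[
\sum_{t=1}^T g_t^i = \sum_{j<i} (N_j - p_j T) = -\sum_{j \ge i} (N_j - p_j T).
\]
Each sum over $j$ has at most $m$ terms, and
$\sum_{j=0}^m |\Delta_1^j| \le 2\|\ttheta_1\|_1$. Applying \eqref{eq:count} to
the first sum gives an upper bound, and applying it to the second gives a lower
bound. Together they yield
\[
\bigg| \sum_{t=1}^T g_t^i \bigg| \le \frac{2\|\ttheta_1\|_1 + m(2R+\eta)}{\eta},
\]
and dividing by $T$ proves the theorem. \qed

\end{document}
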